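**THE COMPLEXITY OF COMPUTING THE CENTRE OF MASS OF ARBITRARY POINTS ON COMPACT LIE GROUPS**

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual iteration for the centre of mass (Karcher mean) of $k$ points on a compact Lie group is guaranteed to work only when the points are close together. This paper removes that restriction. On every fixed compact connected Lie group of dimension $d$, with an efficiently computable bi-invariant metric, a deterministic algorithm finds a point whose cost is within $2^{-b}$ of the global minimum in time $k^d(b+\log k)^{O(1)}$, wherever the points lie. If the group is simply connected, the exponent falls to $d-2$. On $\mathcal{SO}(n)$, $n\ge3$, and $\mathcal U(n)$ with the Frobenius metric, the exponent $d$ is proved optimal, assuming the Strong Exponential Time Hypothesis. Under that hypothesis, averaging in $\mathcal{SO}(3)$ takes essentially cubic time in the worst case, although averaging in the locally isometric group of unit quaternions takes nearly linear time.

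## 1. INTRODUCTION

Measurements of orientation in robotics and vision are points of a compact Lie group, and combining them calls for an average that respects the group structure. Let $\mathcal G$ be a compact connected Lie group of dimension $d\geq1$ with a bi-invariant metric. A Karcher mean [14] of $Q_1,\dots,Q_k\in\mathcal G$ is here a global minimiser of

$$f(X)=\frac1{2k}\sum_{i=1}^k \operatorname{dist}^2(X,Q_i). \qquad (1)$$

Manton [16] proposed the iteration $X:=X\exp\big(\frac1k\sum_i\log(X^{-1}Q_i)\big)$ and analysed it for points in a convex ball. Afsari [1] and Afsari, Tron and Vidal [2] refined the conditions for uniqueness and convergence, again within such a ball. A single outlier can violate these conditions. Yet the mean is unique for almost all data, however widely spread [3]. The difficulty is to find it, since $f$ is neither smooth nor convex.

Less is known about this global problem. On the circle it can be solved by sorting [11, 17]. Hartley, Trumpf, Dai and Li [10] showed that $\mathcal{SO}(3)$ splits into $O(k^3)$ regions on each of which $f$ is convex. Simulated annealing on compact symmetric spaces [3] and branch and bound on the sphere [8] converge globally, but come with no bound polynomial in $k$ and the number of digits sought. For the related problem in orbit spaces, Mixon, Needham and Willey [18] prove NP-hardness and give certificates of optimality. Neither a polynomial time algorithm for a general fixed compact group nor a superlinear lower bound for any fixed group appears to have been available.

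The present paper supplies both. Theorem 5 shows that the minimum of (1) can be attained to within $2^{-b}$ in time $k^d(b+\log k)^{O(1)}$, with $d-2$ in place of $d$ if $\mathcal G$ is simply connected. Theorem 11 shows that, on $\mathcal{SO}(n)$ with $n\ge3$ and on $\mathcal U(n)$, any exponent below $d$ would refute the Strong Exponential Time Hypothesis (SETH) [12]. This hypothesis says that no $\delta<1$ allows $q$-SAT on $\nu$ variables to be decided in time $O(2^{\delta\nu})$ for every $q$. Granted SETH, the exponent for these groups is therefore exactly their dimension, and averaging in $\mathcal{SO}(n)$ is strictly harder than averaging in its double cover.

The algorithm passes polynomial expansions down a tree of cubes, an idea taken from the fast multipole method [9]. The lower bound encodes Boolean variables as residues modulo primes, a device going back to Stockmeyer and Meyer [20]. The main work is to realise such an encoding with few enough equally weighted points on a curved space.

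Standard facts about compact groups, including Weyl's integration and character formulas, can be found in [6]. The letters $c$ and $C$ denote positive constants which may depend on $\mathcal G$ and other fixed parameters, and may change from line to line.

## 2. THE PROBLEM AND THE ALGORITHM

The algorithm is given first and its ingredients afterwards. It uses $g(X)=\frac12\operatorname{dist}^2(I,X)$ and a function $s(X)$ measuring how far $X$ is from the cut locus of the identity $I$. The function $s$ and the constant $r_0$ are defined in Section 2.1. The constants $C_0,C_1$ are chosen in Section 4.

**Algorithm 1** *Given $Q_1,\dots,Q_k\in\mathcal G$ and $\epsilon=2^{-b}$, find $X$ with $f(X)\le\min f+\epsilon$.*

1. *Cover $\mathcal G$ by a fixed finite set of bi-Lipschitz charts $\phi(x)=X_a\exp x$, each defined on a small cube in the Lie algebra $\mathfrak g$. Place these cubes on a stack, each with the list $\mathcal I=\{1,\dots,k\}$ and the polynomial $p=0$.*
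2. *Remove a cube, with centre $x_0$ and side $h$. For each $i\in\mathcal I$, compute $s(\phi(x_0)^{-1}Q_i)$ with error at most $h$. If the result exceeds $(C_0+1)h$, delete $i$ from $\mathcal I$ and add to $p$ a polynomial within $\epsilon/(8k)$ of $g(\phi(x)^{-1}Q_i)/k$ on the cube.*
3. *If $\mathcal I$ is empty, minimise $p$ over the cube to within $\epsilon/8$, and record the point and its value. If $\mathcal I$ is non-empty and $C_1h\ge r_0/k$, stack the $2^d$ subcubes of side $h/2$, with copies of $\mathcal I$ and $p$. Otherwise discard the cube.*
4. *If the stack is non-empty, return to step 2. Otherwise output the recorded point of least value.*

Notes: i) Uniqueness of the mean is not assumed. When it holds, compactness shows that the output tends to the mean as $b\to\infty$. ii) The subject of this paper is the dependence on $k$ and $b$. No attempt is made to keep the constants small.

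### 2.1. The Distance Function and the Cut Locus

Let $T$ be a maximal torus, with Lie algebra $\mathfrak t$ and Weyl group $W$. Put $\Lambda=\{H\in\mathfrak t:\exp H=I\}$, and let

$$V=\{H\in\mathfrak t:\ 2\langle H,\lambda\rangle\le\|\lambda\|^2\text{ for all }\lambda\in\Lambda\}$$

be its Voronoi cell. Every $X\in\mathcal G$ is conjugate to $\exp H$ for some $H\in V$, and then $g(X)=\|H\|^2/2$. Define $s(X)=\operatorname{dist}(H,\partial V)$, which does not depend on the choice of $H$, and put $r_0=s(I)$. The cut locus of $I$ is $\mathcal C=\{s=0\}$.

The differential of $\exp$ at $A$ is, up to translation, $(1-e^{-\operatorname{ad}A})/\operatorname{ad}A$. This has norm at most one because $\operatorname{ad}A$ is skew. Hence

$$\operatorname{dist}(X\exp A,X\exp B)\le\|A-B\|,\qquad A,B\in\mathfrak g. \qquad (2)$$

### 2.2. The Model of Computation

The group is a fixed closed subgroup of a unitary group. A basis of $\mathfrak g$ extending one of $\mathfrak t$, the inner product and a basis of $\Lambda$ are assumed to be given by numbers computable in polynomial time, as they are in the usual presentations. Input and output points are written as $\exp B$, where $B$ lies in a fixed box and has dyadic coordinates of $O(b)$ bits. Time means bit operations.

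One result from real algebraic geometry is used. In a fixed number of variables, the solvability of a system of polynomial inequalities can be decided in time polynomial in the number of inequalities, their degrees and the bit length of their coefficients [4]. By bisection, a polynomial can therefore be minimised over a box to within $2^{-b}$ in polynomial time.

Apply this to a Taylor polynomial of $(B,H)\mapsto\|X-e^Be^He^{-B}\|_F^2$ on a large fixed box in $\mathfrak g\times\mathfrak t$. Since $g$ and $s$ are Lipschitz (see Lemma 3), this evaluates $g(X)$ and $s(X)$ in time polynomial in the number of digits required. It also finds an element of $\mathfrak g$ whose exponential approximates $X$.

## 3. THE CUT LOCUS AND BOUNDS

Three estimates are needed: a mean keeps away from the cut loci of the data, $g$ is analytic away from $\mathcal C$, and neighbourhoods of $\mathcal C$ are small. The first is a quantitative counterpart of results in [11, 15].

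**Lemma 2** *If $X$ is a Karcher mean of $Q_1,\dots,Q_k$, then $s(X^{-1}Q_i)\ge r_0/k$ for every $i$.*

PROOF. Let $B_j$ be any elements with $X\exp B_j=Q_j$, and let $\bar B$ be their average. By (2),

$$f(X)\le f(X\exp\bar B)\le\frac1{2k}\sum_j\|B_j\|^2-\frac12\|\bar B\|^2.$$

Choosing each $B_j$ of least norm shows that these logarithms have average zero. After a conjugation, the $i$th of them is some $H\in V$. Replace it by $H-\lambda$, where $0\ne\lambda\in\Lambda$. The average becomes $-\lambda/k$, so

$$2\langle H,\lambda\rangle\le(1-1/k)\|\lambda\|^2.$$

Thus $H$ is at distance at least $\|\lambda\|/(2k)\ge r_0/k$ from the bounding hyperplane belonging to $\lambda$. □

**Lemma 3** *The function $s$ is Lipschitz. If $s(X)>0$, then $Z\mapsto g(X\exp Z)$ extends holomorphically to $\{Z\in\mathfrak g_{\mathbb C}:\|Z\|<c\,s(X)\}$, and is bounded there by $C$.*

PROOF. There is a morphism $\Pi:\mathcal G_{\mathbb C}\to T_{\mathbb C}/W$ sending an element to the class of its semisimple part [19, Section 3.4]. The exponential maps $\operatorname{int}V+i\mathfrak t$ biholomorphically onto a $W$-invariant open set $O\subset T_{\mathbb C}$. Extend the inner product bilinearly. The function $\exp H\mapsto\langle H,H\rangle/2$ is then holomorphic and $W$-invariant on $O$. It descends to $O/W$, and so extends $g$ holomorphically to $\Pi^{-1}(O/W)$.

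Let $X$ be conjugate to $\exp H$ with $H\in V$, and let $Z$ be small. Paths lift through quotients by finite groups [5, Theorem II.6.2]. Hence $\Pi(X\exp tZ)$, $0\le t\le1$, is the class of $\exp H(t)$ for a continuous path $H(t)\in\mathfrak t_{\mathbb C}$ starting at $H$. The eigenvalues of $X\exp tZ$ are the numbers $e^{\mu(H(t))}$, where $\mu$ runs over the weights of the defining representation.

Since $X$ is unitary, the Bauer–Fike theorem puts these eigenvalues in the union of the discs of radius $C\|Z\|$ about the eigenvalues of $X$. Each stays in one component of that union, and so moves by $O(\|Z\|)$. The weights span $\mathfrak t_{\mathbb C}^*$, whence $\|H(t)-H\|\le C\|Z\|$. For $\|Z\|<c\,s(X)$, this keeps $H(t)$ in a bounded part of $\operatorname{int}V+i\mathfrak t$. For real $Z$, it gives the Lipschitz bound on $s$. □

**Lemma 4** *Put $\kappa=3$ if $\mathcal G$ is simply connected and $\kappa=1$ otherwise. The set $\{s\le t\}$ has volume at most $Ct^\kappa$.*

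PROOF. By Weyl's integration formula, the volume is a constant times the integral of $\prod_{\alpha>0}\sin^2(\alpha(H)/2)$ over the points of $V$ within $t$ of $\partial V$. These points have measure $O(t)$. If $\mathcal G$ is simply connected, then $\Lambda$ is $2\pi$ times the coroot lattice, and $V=\{H:|\alpha(H)|\le2\pi\text{ for all roots }\alpha\}$; see [7, Chapter 21]. At each point in question, one factor of the integrand is then $O(t^2)$. □

## 4. CORRECTNESS AND RUNNING TIME

**Theorem 5 (Global Algorithm)** *Let $\mathcal G$ be a fixed compact connected Lie group of dimension $d\ge1$ with a bi-invariant metric, presented as in Section 2.2. For arbitrary $Q_1,\dots,Q_k$, Algorithm 1 returns $X$ with $f(X)\le\min f+2^{-b}$ in time $k^d(b+\log k)^{O(1)}$. If $\mathcal G$ is simply connected, the time is $k^{d-2}(b+\log k)^{O(1)}$.*

PROOF. Both $g$ and $s$ are invariant under inversion. Also $\phi(x)=\phi(x_0)\exp Z(x)$, with $Z$ holomorphic and $\|Z(x)\|\le C\|x-x_0\|$. By Lemma 3, $C_0$ can be chosen so that, whenever $i$ is deleted in step 2, the function $g(\phi(x)^{-1}Q_i)$ is holomorphic and bounded on the polydisc of radius $2h$ about $x_0$.

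Tensor Chebyshev interpolants of such a function converge geometrically on the cube [21]. An interpolant of degree $O(b)$, with suitably rounded coefficients, therefore serves in step 2. All cubes have $h\ge c/k$, so these polynomials and their sums have coefficients of $(b+\log k)^{O(1)}$ bits in the chart coordinates.

Since $s$ is Lipschitz, $C_1$ can be chosen so that, whenever $i$ survives step 2,

$$s(\phi(x)^{-1}Q_i)\le C_1h\quad\text{throughout the cube.} \qquad (3)$$

By Lemma 2, no discarded cube contains a Karcher mean. Hence a mean lies in a cube whose list becomes empty. On every cube with an empty list, $|p-f\circ\phi|\le\epsilon/8$. The output thus has cost at most $\min f+3\epsilon/8$, which leaves room to convert it to the output format.

By (3) and Lemma 4, a given index survives in at most $Ch^{\kappa-d}$ cubes of side $h$. The work at a cube is at most $(b+\log k)^{O(1)}$ times the length of the non-empty list it inherits. Summing over the indices and the $O(1+\log k)$ sizes $h\ge c/k$ gives $k^{1+d-\kappa}(b+\log k)^{O(1)}$. □

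For the unit quaternions $\mathcal{SU}(2)$, the running time is nearly linear in $k$. The rest of the paper shows that the larger exponent for $\mathcal{SO}(n)$ is not an artefact of the method.

## 5. A FLAT COST FUNCTION

From now on, $\mathcal G$ is either $\mathcal{SO}(n)$, $n\ge3$, with $\langle A,B\rangle=\frac12\operatorname{tr}(A^TB)$, or $\mathcal U(n)$ with $\langle A,B\rangle=\operatorname{tr}(A^*B)$. Write $|X|=\operatorname{dist}(I,X)$. A hard instance will encode a formula in ripples of $f$ of height about $k^{-2}$. For these to decide the minimum, the smooth part of $f$ must be very flat near $I$ and larger elsewhere. This section produces such a function from mass spread along a single curve, which can later be sampled with few points.

Write the elements of $T$ as $R(\theta)$, where $\theta\in\mathbb R^r$ lists the rotation angles and $r$ is $\lfloor n/2\rfloor$ or $n$. The Weyl group permutes the angles and, for $\mathcal{SO}(n)$, also changes signs. For $\theta\in[-\pi,\pi]^r$,

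$$g(R(\theta))=\tfrac12\textstyle\sum_j\theta_j^2,$$

and $\mathcal C$ consists of the matrices with eigenvalue $-1$.

Call a point of $\mathcal C$ *simple* if exactly one angle equals $\pi$ modulo $2\pi$. Near such a point, the corresponding invariant complex line or oriented real plane varies analytically, and is rotated by an angle $\pi+\sigma$, with $\sigma$ analytic and $d\sigma\ne0$. Hence $g+\pi|\sigma|$ is analytic there.

An *admissible path* is a broken geodesic $\gamma$ whose vertices and endpoints lie outside $\mathcal C$, and which meets $\mathcal C$ only at simple points, transversally. A *density* $w$ on it is a real function, smooth on each closed segment. For such a pair, and for a function $\psi$ on $\mathcal G$, put

$$F_{\gamma,w}(X)=\int g(X^{-1}\gamma(t))w(t)\,dt,\qquad F_\psi(X)=\int_{\mathcal G}g(X^{-1}Q)\psi(Q)\,dQ.$$

The times at which $X^{-1}\gamma$ crosses $\mathcal C$ depend smoothly on $X$ near $I$, so $F_{\gamma,w}$ is smooth near $I$.

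Fix an integer $m\ge1$. Let $JF$ be the vector of Taylor coefficients of $F$ at $I$ of orders $1,\dots,2m-1$, and let $\mathcal S$ be the span of all the vectors $JF_{\gamma,w}$. Put $\|F\|_*=\sup_{\mathcal G}|F|+\|F\|_{C^{2m}(\mathcal B)}$, where $\mathcal B$ is a small ball about $I$. One ball serves for any compact family of admissible paths. In this norm, $F_{\gamma,w}$ depends continuously on the segments of $\gamma$, and on $w$ in the $C^{2m}$ topology of each segment. By Taylor's theorem,

$$JF=0\quad\Longrightarrow\quad|F(X)-F(I)|\le C\|F\|_*|X|^{2m}\ \text{ on }\mathcal G. \qquad (4)$$

A *polynomial* on $\mathcal G$ means a real polynomial in the real and imaginary parts of the matrix entries.

**Lemma 6** *(a) Every element of $\mathcal S$ is $JF_\psi$ for some polynomial $\psi$. (b) The class function $\Phi(R(\theta))=\sum_j(1-\cos\theta_j)^m$ is $F_\psi$ for some polynomial $\psi$.*

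PROOF. (a) Let $\zeta$ be a smooth probability density concentrated near $I$. Then

$$\int\zeta(Y)F_{\gamma,w}(Y^{-1}X)\,dY=F_\psi(X),\qquad\psi(Q)=\int\zeta(Q\gamma(t)^{-1})w(t)\,dt,$$

and $JF_\psi\to JF_{\gamma,w}$ as $\zeta$ concentrates. Since $F_\psi(X)=\int g(Q)\psi(XQ)\,dQ$, approximating $\psi$ by polynomials in $C^{2m}$ approximates $JF_\psi$. The vectors $JF_\psi$ with $\psi$ polynomial form a finite dimensional, hence closed, subspace.

(b) Let $u$ be a class function with $u(R(\theta))=\sum_j\varphi(\theta_j)$, where $\varphi$ is even. Let $\rho$ be half the sum of the positive roots. By Weyl's formulas, the coefficient in $u$ of the character of highest weight $\lambda$ is

$$\sum_{\omega\in W}\operatorname{sgn}(\omega)\,\hat u(\lambda+\rho-\omega\rho), \qquad (5)$$

where $\hat u$ denotes Fourier coefficients on $T$. These vanish at vectors with two or more non-zero entries.

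If $\lambda\ne0$, some entry of $\lambda+\rho$ is not an entry of any $\omega\rho$. For $\mathcal{SO}(n)$, the first entry has this property. For $\mathcal U(n)$, it follows because $\lambda+\rho$ and $\rho$ are distinct strictly decreasing sequences. Only those $\omega\rho$ which agree with $\lambda+\rho$ in all the other positions contribute to (5). There is at most one for $\mathcal U(n)$. For $\mathcal{SO}(n)$ there are at most two, differing in the sign of the remaining entry.

Thus (5) is a signed sum of at most two terms $\hat\varphi(j)$, with distinct non-zero values of $|j|$. For $u=g$, one has $|\hat\varphi(j)|=j^{-2}$, so these terms cannot cancel. Since also $\int g>0$, every character occurring in $\Phi$ occurs in $g$. The map $\psi\mapsto F_\psi$ multiplies each such character by a non-zero scalar, and $\Phi$ is a finite combination of them. □

The integral defining $F_\psi$ passes through non-simple points of $\mathcal C$. The next lemma shows that they can be avoided without changing its value. Let $\Delta$ denote the Weyl denominator.

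**Lemma 7** *For each polynomial $\psi$ there are admissible closed geodesics $\gamma_1,\dots,\gamma_L:[0,2\pi]\to T$ such that, for every $X\in\mathcal G$,*

$$F_\psi(X)=\frac1{2\pi L|W|}\sum_{a=1}^L\int_{\mathcal G}\int_0^{2\pi}g(X^{-1}U\gamma_a(t)U^{-1})\,\psi(U\gamma_a(t)U^{-1})\,|\Delta(\gamma_a(t))|^2\,dt\,dU.$$

PROOF. Call a set of vectors *thin* if, for some $M$, each of them has at most one entry of modulus exceeding $M$. Thinness is preserved by the action of $W$ and by adding bounded vectors.

By (5), the highest weights occurring in $g$ form a thin set. The same representations occur in $Q\mapsto g(X^{-1}Q)$. Every highest weight in a tensor product is the highest weight of one factor plus a weight of the other. Hence the highest weights occurring in $g(X^{-1}Q)\psi(Q)$, and in its average $u_X(Q)$ over conjugation, lie in a thin set independent of $X$. By the character formula, so do the frequencies of $u_X|\Delta|^2$ on $T$. Let $M$ be a bound for this last set.

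Choose an integer $M'>M$, and choose $\theta^0\in\mathbb R^r$ such that its entries and $\pi$ are pairwise incongruent modulo $2\pi/M'$. Take the circles

$$\gamma_a(t)=R\big(\theta^0+2\pi a/M'+t(1,\dots,1)\big),\qquad a\in\{0,\dots,M'-1\}^r.$$

No two angles coincide along such a circle, none starts at $\pi$, and each moves at unit speed. The circles are therefore admissible.

The average of $e^{i\langle\mu,\theta\rangle}$ over the circles vanishes unless $\mu\in M'\mathbb Z^r$ and $\sum_j\mu_j=0$. For a frequency of $u_X|\Delta|^2$, the first condition forces all entries but one to vanish, and the second then forces $\mu=0$. By Fejér's theorem, the circles give the exact average over $T$ of this continuous function. Weyl's integration formula completes the proof. □

**Lemma 8** *There are an admissible path $\Gamma$ and densities $w_0,w_1,\dots,w_l$ on it such that $w_0\ge c$, the vectors $JF_{\Gamma,w_1},\dots,JF_{\Gamma,w_l}$ form a basis of $\mathcal S$, and*

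$$c|X|^{2m}\le F_{\Gamma,w_0}(X)-F_{\Gamma,w_0}(I)\le C|X|^{2m}\quad\text{on }\mathcal G.$$

*The densities are piecewise polynomial. Their coefficients and the segments of $\Gamma$ are computable in polynomial time.*

PROOF. Choose admissible geodesic segments $\sigma_1,\dots,\sigma_l$ and densities $w_j$ on them such that the $JF_{\sigma_j,w_j}$ form a basis of $\mathcal S$. Put $F_0=\sum_jF_{\sigma_j,1}$. By Lemma 6(a), there is a polynomial $\psi$ with $J(F_0+F_\psi)=0$.

The function $\Phi$ is comparable to $|X|^{2m}$. By (4) and Lemma 6(b), a large multiple of $\Phi$ can be added to $F_\psi$ so that $F_1=F_0+F_\psi$ satisfies

$$JF_1=0,\qquad F_1(X)-F_1(I)\ge2|X|^{2m}.$$

Adding a constant to $\psi$ changes $F_1$ only by a constant, so assume $\psi>0$.

Lemma 7 expresses $F_\psi$ as an integral over $U$ of functions belonging to admissible circles with non-negative densities. The integrand is continuous in $\|\cdot\|_*$, so it may be replaced by a Riemann sum with arbitrarily small error. Perturb the resulting circles and the $\sigma_j$ to segments $\exp(A)\exp(tB)$ with rational coordinates for $A,B$. Perturb all their densities to rational polynomials. Small perturbations preserve admissibility and the basis property.

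Join these segments into one path $\Gamma$, using shortest geodesics from their endpoints to $I$. The joining segments avoid $\mathcal C$. Extend the densities by zero, and add a small constant to the total density to make it strictly positive. This gives a density $w$, close to $1$ on each $\sigma_j$, with $\|F_{\Gamma,w}-F_1\|_*$ as small as desired.

The vector $JF_{\Gamma,w}$ lies in $\mathcal S$ and is small. Subtracting a small combination of $w_1,\dots,w_l$ from $w$ therefore gives a positive density $w_0$ with $JF_{\Gamma,w_0}=0$. Applying (4) to $F_{\Gamma,w_0}-F_1$ and to $F_1$ proves the inequalities.

The coefficients of the last combination solve a fixed linear system. Its entries are sums of integrals and boundary values of explicit analytic functions, so they are computable in polynomial time. □

## 6. LOWER BOUND PROOF

Densities are converted to points as follows. Let $\varphi$ be Lipschitz. If a non-negative density $w$ has mass $L$ and centroid $\bar t$ on an interval $K$, then subtracting an affine function from $\varphi$ shows that

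$$\Big|L\varphi(\bar t)-\int_K\varphi w\Big|\le L\,|K|\operatorname{osc}_K\varphi'. \qquad (6)$$

For $\varphi(t)=g(X^{-1}\gamma(t))$ along a geodesic, (2) provides an upper supporting parabola at every point, so $\varphi(t)-Ct^2$ is concave. As $\varphi$ is Lipschitz, the total variation of $\varphi'$ is bounded uniformly in $X\in\mathcal G$. This remains true on a fixed broken geodesic and after a fixed smooth reparametrisation.

The error of this rule will carry the encoded formula. Near $I$, use the Cayley coordinate $x\in\mathfrak g$, defined by $X=\operatorname{cay}x=(I+x)(I-x)^{-1}$. Call $E\in\mathfrak g$ *elementary* if $E=vu^T-uv^T$ with $u,v$ orthonormal, in the case of $\mathcal{SO}(n)$, or $E=ivv^*$ with $\|v\|=1$, in the case of $\mathcal U(n)$. The elementary matrices form one conjugacy class. Put

$$\gamma_E(t)=\exp\big((\pi+2\arctan t)E\big),\qquad|t|\le2.$$

**Lemma 9** *Let $E$ be elementary. Let $\mathcal Z\subset\mathbb Z$ be non-empty and periodic with period at most $P$, and let $0<h\le1/P$. Let $z_0<\dots<z_L$ be consecutive elements of $\mathcal Z$ with $-hz_0,hz_L\in[1,2]$. For each $j$, take $z_j-z_{j-1}$ copies of $\gamma_E(h(z_{j-1}+z_j)/2)$. Summing over these points $Q$, which number at most $4/h$, gives*

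$$\sum_Qg(X^{-1}Q)=\frac1h\int_{hz_0}^{hz_L}g(X^{-1}\gamma_E(t))\,dt+\mathcal E(X),$$

*where $|\mathcal E|\le CP^2h$ on $\mathcal G$. For $\|x\|\le c$,*

$$\mathcal E(\operatorname{cay}x)=e_0+2\pi h\operatorname{dist}^2\big(\langle E,x\rangle/h,\mathcal Z\big)+O(P^2h\|x\|),$$

*where $e_0=O(P^2h)$ does not depend on $x$.*

PROOF. The global bound follows by summing (6) with $w=1/h$.

Put $\ell=\langle E,x\rangle$. For $t\ne0$, one has $\gamma_E(t)=\operatorname{cay}(-E/t)$, and so

$$\operatorname{cay}x+\gamma_E(t)=2(I-x)^{-1}(I+xE/t)(I+E/t)^{-1}.$$

The middle factor has determinant $1-\ell/t$ on $\mathcal U(n)$ and $(1-\ell/t)^2$ on $\mathcal{SO}(n)$. For small $x$, the path $X^{-1}\gamma_E$ crosses $\mathcal C$ exactly once, by transversality. The determinant shows that it does so at $t=\ell$.

Consequently $\varphi_x(t)=g(X^{-1}\gamma_E(t))$ agrees with one analytic function $\varphi^+(x,t)$ for $t\ge\ell$ and with another, $\varphi^-(x,t)$, for $t\le\ell$. Both extend across $t=\ell$, and $\varphi^\pm(0,t)=\frac12(\pi\mp2\arctan t)^2$. Write

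$$\varphi_x(t)=\big(\varphi_0(t)+2\pi|t|\big)-2\pi|t-\ell|+v_x(t).$$

The first term is $C^1$ and does not depend on $x$. Its quadrature error is $e_0$.

The derivative $v_x'$ jumps at $\ell$ by $\partial_t\varphi^+-\partial_t\varphi^-+4\pi=O(\|x\|)$. Elsewhere $v_x''=O(\|x\|)$. This is immediate outside the interval between $0$ and $\ell$, and inside it follows from $\partial_t^2\varphi^+(0,0)=\partial_t^2\varphi^-(0,0)$. By (6), the error due to $v_x$ is $O(P^2h\|x\|)$.

The middle term is affine on every interval $[hz_{j-1},hz_j]$ except one containing $\ell$. If that interval has length $ah$ and its midpoint is at distance $u$ from $\ell$, the error is

$$-2\pi au+\frac{2\pi}h\Big(u^2+\frac{a^2h^2}4\Big)=\frac{2\pi}h\Big(\frac{ah}2-u\Big)^2=\frac{2\pi}h\operatorname{dist}^2(\ell,h\mathcal Z).\qquad\square$$

Lemma 9 tests only elementary directions, which for large $n$ form a very small part of the unit sphere in $\mathfrak g$. Nevertheless, they suffice to make full use of all $d$ coordinates.

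**Lemma 10** *Fix $q$ and $B$. Consider a $q$-CNF formula with no empty clause and with $\nu$ variables, each occurring in at most $B$ clauses, where $\nu$ is large. In polynomial time one can construct numbers*

$$\nu\le P\le\nu^{O(1)},\qquad2^{\nu/d}\le N\le2^{(1+o(1))\nu/d},$$

*and at most $P$ pairs $(D_a,\mathcal Z_a)$. Here $D_a/\|D_a\|$ is elementary, $1\le\|D_a\|\le P$, and $\mathcal Z_a\subset\mathbb Z$ is non-empty with period at most $P$. The function*

$$\operatorname{pen}(y)=\sum_a\operatorname{dist}^2(\langle D_a,y\rangle,\mathcal Z_a),\qquad y\in\mathfrak g,$$

*has the following properties. If the formula is satisfiable, then $\operatorname{pen}(y)=0$ for some $y$ with $\|y\|\le CN$. From any $y$ with $\operatorname{pen}(y)\le P^{-3}$, a satisfying assignment can be read off by rounding.*

PROOF. Consider the matrices $vu^T-uv^T$ with $u,v\in\mathbb Z^n$, or $ivv^*$ with $v\in\mathbb Z[i]^n$. In either case there are $2n$ integer parameters. Choose a basis $D_1,\dots,D_d$ of $\mathfrak g$ among these matrices, using $(u,v)=(e_j,e_{j'})$ with $j<j'$ in the first case, and $v=e_j$, $e_j+e_{j'}$, $e_j+ie_{j'}$ in the second. The coordinates of the general matrix in this basis are polynomials in the parameters with integer coefficients. Put $y_j=\langle D_j,y\rangle$, and let the first $d$ pairs be $(D_j,\mathbb Z)$.

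Colour the variables greedily with at most $qB$ colours, so that variables sharing a clause have different colours. Take the primes above $\nu$ in increasing order. Give each prime $p$ a total of $d$ groups of $\lfloor\log_2p\rfloor$ variables, all of one colour. The last prime of each colour may receive fewer. The primes used are at most $\nu^2$, and their product $N$ satisfies

$$\nu/d\le\log_2N\le\big(\nu/d+O(\log\nu)\big)\big(1+1/\lfloor\log_2\nu\rfloor\big).$$

When all $y_j$ are integers, read the $j$th group of the prime $p$ from the low binary digits of $y_j\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $y$ with $0\le y_j<N$.

Suppose the variables of a clause lie in the groups $(p_1,j_1),\dots,(p_t,j_t)$. The colouring makes these primes distinct. Choose parameters in $[0,p_1\cdots p_t)$ which are congruent modulo each $p_i$ to the parameters of $D_{j_i}$. They define a non-zero matrix $D$ such that, for integral $y_1,\dots,y_d$,

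$$\langle D,y\rangle\equiv y_{j_i}\pmod{p_i},\qquad i=1,\dots,t.$$

The clause is therefore satisfied exactly when $\langle D,y\rangle$ lies in a certain non-empty set $\mathcal Z$ of period $p_1\cdots p_t\le\nu^{2q}$. Include $(D,\mathcal Z)$ for each clause, and let $P$ be a sufficiently large fixed power of $\nu$.

Only the last assertion remains. If $\operatorname{pen}(y)\le P^{-3}$, rounding the $y_j$ to integers changes each $\langle D_a,y\rangle$ by $O(P^{-1/2})$. The new value is an integer at distance less than one from $\mathcal Z_a$, so it belongs to $\mathcal Z_a$. □

**Theorem 11 (Optimal Exponent)** *Let $\mathcal G$ be $\mathcal{SO}(n)$ with $n\ge3$, or $\mathcal U(n)$, with the Frobenius metric, and let $d=\dim\mathcal G$. Suppose that, for some $\beta\ge1$, an algorithm finds $X$ with $f(X)\le\min f+2^{-b}$ for arbitrary data in time $k^\beta(b+\log k)^{O(1)}$, even if only for $b=O(\log k)$. Then, for every $q$ and every $\delta>\beta/d$, $q$-SAT on $\nu$ variables can be decided in time $O(2^{\delta\nu})$. In particular, SETH implies $\beta\ge d$.*

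PROOF. Fix $\eta>0$. The sparsification lemma [13] writes a $q$-CNF formula, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ such formulas with $O(\nu)$ clauses each. In each one, try all values of the $\lfloor\eta\nu\rfloor$ most frequent variables. This leaves at most $2^{2\eta\nu}$ formulas in which every variable occurs boundedly often. Those with an empty clause are discarded, and the others are padded to $\nu$ variables. Apply Lemma 10 to each in turn.

Fix $m$ with $m\eta>1+\eta$, take $\Gamma,w_0,\dots,w_l$ from Lemma 8, and put $h=N^{-1-\eta}$. Note that $1/h$ is exponential in $\nu$, while $P$ is polynomial.

The first part of the data comes from Lemma 9, applied to each pair with $E=D_a/\|D_a\|$ and spacing $h_a=h/\|D_a\|\in[h/P,h]$. It has $O(P^2/h)$ points. Let $\Psi$ be the sum of the integral terms. Each $\gamma_E$ is a reparametrised admissible segment, so $J\Psi\in\mathcal S$ and $\|\Psi\|_*\le CP^2/h$. Choose a combination $w$ of $w_1,\dots,w_l$, with coefficients $O(P^2/h)$, such that $J(\Psi+F_{\Gamma,w})=0$.

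Choose a real number $K\in[P^5/h,2P^5/h]$ for which $Kw_0+w$ has integer mass. This density lies between $cK$ and $CK$. Divide the parameter interval of $\Gamma$ into intervals of mass one, and place one data point at the image of each centroid. These points form the second part of the data. By (6), their total cost is $F_{\Gamma,Kw_0+w}+O(1/K)$ throughout $\mathcal G$. The total number $k$ of points is comparable to $K$.

Let $\Omega$ be $\Psi+F_{\Gamma,Kw_0+w}$ minus its value at $I$. By (4) and Lemma 8,

$$cK|X|^{2m}\le\Omega(X)\le CK|X|^{2m}.$$

For $|X|\le P^{-8}$, write $X=\operatorname{cay}(hy)$. Lemma 9 gives a number $S_0$, independent of $X$, such that

$$kf(X)=S_0+\Omega(X)+2\pi\sum_ah_a\operatorname{dist}^2(\langle D_a,y\rangle,\mathcal Z_a)+O(hP^{-5}). \qquad (7)$$

For $|X|>P^{-8}$, the global bound in Lemma 9 gives, for large $\nu$,

$$kf(X)\ge S_0+cKP^{-16m}-CP^3h\ge S_0+1. \qquad (8)$$

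Suppose the formula is satisfiable. A zero of $\operatorname{pen}$ with $\|y\|\le CN$ gives a point with $|X|\le CN^{-\eta}$. At this point,

$$\Omega(X)\le CP^5hN^{2+2\eta-2m\eta}=O(hP^{-5}).$$

Hence $k\min f\le S_0+O(hP^{-5})$.

Now let $X$ be any point with $f(X)\le\min f+k^{-3}$. Then also $kf(X)\le S_0+O(hP^{-5})$. By (8), $|X|\le P^{-8}$. Since $\Omega\ge0$ and $h_a\ge h/P$, (7) gives $\operatorname{pen}(y)=O(P^{-4})$. By Lemma 10, rounding $y$ yields a satisfying assignment. Satisfiability is thus decided by computing such an $X$, decoding it and testing the assignment obtained.

Each data point can be generated to $O(\log k)$ bits in time $\nu^{O(1)}$. Indeed, $J\Psi$ is obtained by quadrature of explicit analytic functions, $w$ by a fixed linear map, and the division points by bisection of a piecewise polynomial function with derivative at least $cK$. Since $g$ is Lipschitz, taking $b=\lceil4\log_2k\rceil$ absorbs both the rounding of the data and the error of the algorithm.

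Finally, $k\le2^{(1+\eta+o(1))\nu/d}$, so the total time is at most $2^{(2\eta+\beta(1+\eta)/d+o(1))\nu}$. Taking $\eta$ small proves the theorem. □

The construction also has an unconditional consequence. Keep only the pairs $(D_j,\mathbb Z)$, fix a large $P$, and let $N$ grow. By (7), the unit cube about each integer point of $[0,N)^d$, in the coordinates $y_j$, contains a local minimum of $f$. Since $k$ is then comparable to $N^{1+\eta}$, the cost (1) on these groups can have $k^{d-\eta'}$ local minima, for any $\eta'>0$ and arbitrarily large $k$.

Under the weaker assumption that 3-SAT requires exponential time, Theorem 11 still gives $\beta\ge cd$, with $c>0$ independent of $n$.

## 7. CONCLUSION

On a fixed compact connected Lie group, the cost defining the Karcher mean can be globally minimised for arbitrary data, in time polynomial in the number of points and the number of digits of accuracy. Assuming SETH, the best exponent of the number of points is the dimension of the group for $\mathcal{SO}(n)$, $n\ge3$, and for $\mathcal U(n)$. On a simply connected group the cut locus is thinner, and the exponent is at most the dimension minus two. This bound is optimal for $\mathcal{SU}(2)$, where the input must be read. The exact exponent for the other simply connected simple groups is not determined here.
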